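# The Price of Belief: Exact Regret Rates for Belief-based Adaptive Optimizers under Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief-based optimizers shrink their step size only when the gradient departs from its predicted value. FastAdaBelief, the member of this family designed for strongly convex losses, was introduced with an $O(\log T)$ regret guarantee. We prove that its worst-case regret is $\Omega(\sqrt T)$ on one-dimensional quadratics, even when its hyperparameters are tuned to the horizon $T$, and that this order is attained. We then determine what must change to recover a logarithmic rate. If the prediction averages over $w$ rounds, the excess regret has order $\sqrt T/w$, so a window growing as $\sqrt t$ suffices and no smaller power of $t$ does. If the momentum and the prediction error are produced by rational filters with no common zero on the unit circle, one frequency-domain inequality is necessary and sufficient for logarithmic regret of the unprojected method. When it fails, the regret is $\Theta(T^\rho)$ for an explicit rational $\rho$, and every rational number in $(0,1]$ occurs.

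## I. Introduction

Training algorithms are commonly compared through their regret in online convex optimization. Gradient descent has regret $O(\sqrt T)$ on convex losses [1] and $O(\log T)$ on strongly convex losses [2], and both orders are optimal [3]. The same gain is available to the Adam family [4], [5]. Removing the square root from the denominator gives SC-Adagrad [6] and SAdam [7], which have logarithmic regret. Alacaoglu *et al.* [8] extended the guarantee for SAdam to constant momentum.

AdaBelief [9] replaces the squared gradient in the denominator by the squared difference between the gradient and the momentum. Its regret analysis assumes that this denominator stays above a positive constant. Zhou *et al.* [10] combined the two ideas in FastAdaBelief and announced a data-dependent bound that is $O(\log T)$ in the worst case. Their proof assumes that the prediction error is always at least a fraction $\varpi$ of the gradient, which rules out accurate predictions.

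This leaves the question of *how small the regret of a belief-based optimizer can be under strong convexity and bounded gradients alone*. We answer it with matching lower and upper bounds, listed in Table I.

**Table I.** Worst-case regret on strongly convex losses in fixed dimension.

| Optimizer | Regret | Source |
|---|---|---|
| SAdam | $O(\log T)$ | [7], [8] |
| FastAdaBelief, momentum decaying as in the analysis of [10] | $\Omega(T)$ | Proposition 1 |
| FastAdaBelief, best tuning | $\Theta(\sqrt T)$ | Theorems 1, 2 |
| Prediction window $2\le w\le\sqrt T/\log T$ | $\Theta(\sqrt T/w)$ | Theorems 1, 2 |
| Prediction window $1+\sqrt t$ | $O(\log T)$ | Theorem 2 |
| Rational filters, no projection | $O(\log T)$ or $\Theta(T^\rho)$ | Theorem 3 |

The counterexamples for Adam in [5], [11] exploit a second moment that forgets. FastAdaBelief keeps a running maximum, so its step sizes never increase, and its failure has a different cause. Step sizes driven by gradient differences are known to work for a fixed objective with an exact or stochastic oracle [12], [13]. In online learning, bounds in terms of prediction errors are usually obtained by optimistic updates [14], which give logarithmic bounds in the strongly convex case [15]. For linear losses, Hazan and Kale [16] obtained a bound in terms of deviations from the overall mean without optimism. Our results determine how much optimism, or how long an average, a belief-based step size needs.

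Our contributions are the following.

- We prove a lower bound that covers every choice of step size, stabilizer and second-moment schedule, and every momentum schedule bounded away from one.
- We prove a matching upper bound. We also show that a longer prediction window yields a data-dependent bound that implies the order announced in [10].
- We give the exact regret exponent for general pairs of momentum and prediction-error filters.

The proofs borrow the treatment of momentum in [8] and the conserved energy of alternating gradient descent-ascent [17]. Viewing an optimizer as a linear filter is standard in control-theoretic analyses [18].

## II. Notation and Preliminaries

### A. Notation

Vectors in $\mathbb R^n$ are bold, and products, squares, quotients and maxima of vectors act coordinatewise. We write $\|\mathbf x\|_A^2=\mathbf x^{\mathsf T}A\mathbf x$, and $\Pi_{\mathcal F,A}$ is the projection onto $\mathcal F$ in this norm. We set $\operatorname{sgn}0=1$, $y_+=\max\{y,0\}$ and $\|g_{1:T,i}\|^2=\sum_{t\le T}g_{t,i}^2$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $T$ or $n$.

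### B. Online Learning

Let $\mathcal F$ be convex and compact. In round $t$ the learner plays $\mathbf x_t$, pays $f_t(\mathbf x_t)$ and observes $\mathbf g_t=\nabla f_t(\mathbf x_t)$. Its regret is
$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal F}\sum_{t=1}^Tf_t(\mathbf u).$$

**Definition 1.** A function $f$ is $\sigma$-strongly convex if $f(\mathbf u)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf u-\mathbf x\rangle+\frac\sigma2\|\mathbf u-\mathbf x\|^2$ throughout its domain.

**Assumption 1.** The $\ell_\infty$-diameter of $\mathcal F$ is at most $D_\infty$.

**Assumption 2.** $\|\nabla f_t(\mathbf x)\|_\infty\le G_\infty$ for all $t$ and all $\mathbf x\in\mathcal F$.

### C. FastAdaBelief

Every optimizer in this paper forms a direction $\mathbf m_t$ and a prediction error $\mathbf b_t$. With parameters $\alpha,\delta>0$ and $\beta_{2t}\in[0,1]$, it then computes
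$$\mathbf s_t=\beta_{2t}\mathbf s_{t-1}+(1-\beta_{2t})\mathbf b_t^2,\qquad \hat{\mathbf s}_t=\max\{\hat{\mathbf s}_{t-1},\mathbf s_t\},\qquad \boldsymbol\eta_t=\frac{\alpha}{t\hat{\mathbf s}_t+\delta},\tag{1}$$
$$\mathbf x_{t+1}=\Pi_{\mathcal F,A_t}(\mathbf x_t-\boldsymbol\eta_t\mathbf m_t),\qquad A_t=\operatorname{diag}(1/\boldsymbol\eta_t).\tag{2}$$
All moments start at zero, and $\mathbf x_1=\mathbf 0\in\mathcal F$. The step sizes are nonincreasing, starting from $\eta_{0,i}=\alpha/\delta$. FastAdaBelief is the choice
$$\mathbf m_t=\beta_{1t}\mathbf m_{t-1}+(1-\beta_{1t})\mathbf g_t,\qquad \mathbf b_t=\mathbf g_t-\mathbf m_t.$$

The experiments in [10] use $\beta_{1t}=0.9$ and $\beta_{2t}=1-0.9/t$. Theorem 1 of [10] takes $\beta_{1t}=\beta_1\lambda^t$ and imposes two conditions, numbered 3 and 4 there. For some $\zeta>0$ and all $t,i$,
$$t\sum_{j\le t}(1-\beta_{2j})\prod_{l=j+1}^t\beta_{2l}\;g_{j,i}^2\ge\frac1\zeta\sum_{j\le t}g_{j,i}^2,\qquad 0\le t\sqrt{s_{t,i}}-(t-1)\sqrt{s_{t-1,i}}\le\alpha\sigma(1-\beta_1).\tag{3}$$
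The leading term of its bound has order $\varpi^{-2}\sum_i\log(1+\|g_{1:T,i}\|^2)$. Here $\varpi$, introduced in the proof, is the smallest value of $(g_{t,i}-m_{t,i})/g_{t,i}$ along the run.

Our data-dependent bounds use
$$B_{t,i}=\sum_{j\le t}b_{j,i}^2,\qquad \mathcal L_T=\sum_{i=1}^n\log(1+B_{T,i}).$$
For bounded prediction errors, $\mathcal L_T=O(n\log T)$.

## III. Regret of Belief-based Optimizers

### A. Algorithm Design

We study two families that contain FastAdaBelief. The first gives the prediction its own averaging window.

> **Algorithm 1 (windowed belief).** Given $\beta_{1t}\in[0,1)$ and windows $w_t\ge1$, set
> $$\mathbf m_t=\beta_{1t}\mathbf m_{t-1}+(1-\beta_{1t})\mathbf g_t,\qquad \bar{\mathbf g}_t=\bar{\mathbf g}_{t-1}+\frac{\mathbf g_t-\bar{\mathbf g}_{t-1}}{w_t},\qquad \mathbf b_t=\mathbf g_t-\bar{\mathbf g}_t,$$
> with $\mathbf m_0=\bar{\mathbf g}_0=\mathbf 0$, and apply (1) and (2).

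FastAdaBelief is the case $w_t=1/(1-\beta_{1t})$.

The second family allows general time-invariant rules. A *filter* is a real rational function $U(z)=\sum_{j\ge0}U_jz^j$ with no pole in $|z|\le1$, so its coefficients decay geometrically. It acts by $(U\mathbf g)_t=\sum_jU_j\mathbf g_{t-j}$, where $\mathbf g_t=\mathbf 0$ for $t\le0$.

> **Algorithm 2 (filtered belief).** Let $K$ and $E\not\equiv0$ be filters with $K(1)=1$ and no common zero on $|z|=1$. Set $\mathbf m_t=(K\mathbf g)_t$ and $\mathbf b_t=(E\mathbf g)_t$, and apply (1) and (2).

FastAdaBelief with constant momentum $\beta\in(0,1)$ is the case $K=(1-\beta)/(1-\beta z)$, $E=1-K$.

### B. Why Can Belief Choose Too Large a Step Size?

This subsection is informal and is not used in the proofs. Suppose that $g_t=\cos\theta t$ for a small $\theta$, and that the step size is close to $\eta$. The iterate oscillates with amplitude about $\eta/\theta$. Because it reacts late, it incurs regret of order $\eta$ per round, while strong convexity refunds about $\sigma\eta^2/\theta^2$. Regret therefore accumulates once $\theta^2$ is a sufficiently large multiple of $\eta$.

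A slow oscillation is easy to predict. With window $w$ the prediction error is about $w\theta$, so (1) gives $\eta\approx1/(Tw^2\theta^2)$. Taking $\theta^2\approx\eta$ leads to $\eta\approx1/(w\sqrt T)$ and regret $\sqrt T/w$.

### C. Theoretical Guarantee

**Theorem 1.** *For each $\bar\beta\in[0,1)$ there are $c,C>0$, depending only on $\bar\beta$, with the following property. Let $\mathcal F=[-1,1]^n$, $T\ge1$ and $w\ge1$. Run Algorithm 1 with any $\alpha,\delta>0$ and any sequences $\beta_{1t}\in[0,\bar\beta]$, $\beta_{2t}\in[0,1]$, $w_t\in[1,w]$, all of which may depend on $T$. Then there are losses $f_t(\mathbf x)=\frac12\|\mathbf x\|^2+\langle\mathbf a_t,\mathbf x\rangle$, satisfying Assumption 2 with $G_\infty=10$, for which*
$$R(T)\ge n\left(c\,\frac{\sqrt T}{w}-C\right).$$

For FastAdaBelief we may take $w=1/(1-\bar\beta)$. No such tuning improves on the order $\sqrt T$, which gradient descent achieves without strong convexity. The momentum schedule analyzed in [10] does worse.

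**Proposition 1.** *Fix $\alpha,\delta>0$, $\beta_1,\lambda\in(0,1)$ and $\gamma\in(0,1]$. Run FastAdaBelief with $\beta_{1t}=\beta_1\lambda^t$ and $\beta_{2t}=1-\gamma/t$. For all large $T$ there are losses as in Theorem 1 for which both conditions (3) hold and $R(T)\ge cnT$.*

Thus the factor $\varpi^{-2}$ in [10] cannot be treated as a constant. Both results are proved in Appendix A.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let the losses be $\sigma$-strongly convex. Run Algorithm 1 with $\beta_{1t}=\beta\in[0,1)$, $\beta_{2t}=1-\gamma/t$ for some $\gamma\in(0,1]$, $\alpha\ge8G_\infty^2/\sigma$, and $w_t\ge w_{\min}>1$.*

*(a) If $w_t=w$ for all $t$, then $R(T)\le C\,(n+\mathcal L_T+n\sqrt T/w)$.*

*(b) If $w_t\ge1+\sqrt t$ for all $t$, then $R(T)\le C\,(n+\mathcal L_T)$. For $w_t=1+\sqrt t$ we also have $B_{T,i}\le\|g_{1:T,i}\|^2$.*

*The constant depends only on $\alpha,\beta,\gamma,\delta,\sigma,G_\infty,D_\infty$ and $w_{\min}$.*

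The proof is in Appendix B. Part (b) gives the order announced in [10], with prediction errors in place of gradients. It needs one additional stored vector and no assumption on the trajectory. Combining the two theorems gives the following.

**Corollary 1.** *Let $\mathcal F=[-1,1]^n$, $\sigma=1$ and $G_\infty=10$, with parameters as in Theorem 2 and $\beta>0$. The worst-case regret of FastAdaBelief is $\Theta(n\sqrt T)$. With a constant window $2\le w\le\sqrt T/\log T$, it is $\Theta(n\sqrt T/w)$. With $w_t=1+t^a$ and $a\ge0$, it is $O(n\log T)$ if and only if $a\ge1/2$.*

For Algorithm 2, define the filter $Q$ and the even real-analytic function $P$ by
$$Q(z)=\frac{1-K(z)}{1-z},\qquad P(\theta)=\frac12+\operatorname{Re}\big(e^{\mathrm i\theta}Q(e^{\mathrm i\theta})\big).$$
Informally, $P(\theta)$ measures the regret caused by gradients of frequency $\theta$, and $|E(e^{\mathrm i\theta})|^2$ measures how strongly the step size responds to them.

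**Definition 2.** A frequency $\theta_0\in[0,\pi]$ is *blind* if $P(\theta)/|E(e^{\mathrm i\theta})|^2$ is unbounded above near $\theta_0$. Equivalently, $E$ has a zero of order $k\ge1$ at $e^{\mathrm i\theta_0}$, $P$ vanishes to an order $0\le\ell<2k$ at $\theta_0$, and $P$ is positive on at least one side of $\theta_0$. For such a frequency put
$$d=\begin{cases}\ell+2,&\theta_0=0,\\ \ell,&\theta_0\ne0,\end{cases}\qquad\qquad\rho(\theta_0)=\frac{2k-\ell}{2k+d}.$$

There are finitely many blind frequencies. There are none exactly when $P\le C|E|^2$ on the unit circle for some $C$.

**Theorem 3.** *Let $\mathcal F=[-1,1]^n$. Fix $K$, $E$, $\delta,\sigma,G>0$, $\beta_{2t}=1-\gamma/t$ with $\gamma\in(0,1]$, and $\alpha\ge2G^2(\sum_j|E_j|)^2/\sigma$. Run Algorithm 2 without the projection, on $\sigma$-strongly convex losses defined on $\mathbb R^n$ whose observed gradients satisfy $\|\mathbf g_t\|_\infty\le G$.*

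*(a) If there is no blind frequency, then $R(T)\le C\,(n+\mathcal L_T)$.*

*(b) Otherwise the worst-case regret is $\Theta(nT^\rho)$, where $\rho$ is the largest value of $\rho(\theta_0)$ over blind frequencies.*

*The lower bound in (b) holds for every $\alpha>0$. It uses quadratic losses that satisfy Assumption 2 with $G_\infty=G+2\sigma$ and keep the iterates inside $\mathcal F$, so it also holds with the projection.*

The proof is in Appendix C.

## IV. Examples and Discussion

### A. Exponents of Particular Optimizers

We have $P(0)=\frac12+\sum_jjK_j$, and the sum is the mean delay of the momentum. Suppose that the only zero of $E$ on the unit circle is a simple zero at $1$, as in FastAdaBelief. Theorem 3 then gives a sharp threshold. The regret is logarithmic if the mean delay is at most $-\frac12$, and it is $\Theta(\sqrt T)$ otherwise. (At equality, the even function $P$ vanishes to order at least two.) In particular, no averaging filter with nonnegative weights gives logarithmic regret.

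**Table II.** Instances of Theorem 3.

| Direction $m_t$ | Error filter $E$ | Regret |
|---|---|---|
| any filter $K$ | $1$ (no centering) | $O(\log T)$ |
| nonnegative average of gradients | $(1-z)^k$, $k\ge1$ | $\Theta(T^{k/(k+1)})$ |
| $g_t$ | $1-z^2$ | $\Theta(T)$ |
| $g_t+\chi(g_t-g_{t-1})$, $\chi<1/2$ | $1-z$ | $\Theta(T^{1/2})$ |
| $g_t+\chi(g_t-g_{t-1})$, $\chi\ge1/2$ | $1-z$ | $O(\log T)$ |
| $g_t+\frac12(g_t-g_{t-1})$ | $(1-z)^2$ | $\Theta(T^{1/4})$ |

In the last three rows, $P(\theta)=\frac12-\chi\cos\theta$, with $\chi=\frac12$ in the final one. In the second row, $E$ is the error of a predictor that is exact on polynomial trends of degree below $k$. A predictor of higher order therefore gives a larger worst-case regret.

Every rational exponent in $(0,1]$ occurs. For integers $0\le j<k$, take $E=(1+z^2)^k$, and choose the polynomial $Q$ so that $P$ is the multiple of $\cos^{2j}\theta$ with mean $\frac12$. Then $K=1-(1-z)Q$ has $K(\mathrm i)=1$ if $j=0$ and $K(\mathrm i)=(1-\mathrm i)/2$ otherwise. The only blind frequency is $\pi/2$, and $\rho=(k-j)/(k+j)$.

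### B. Discussion on Stochastic Losses

The hard sequences depend on the horizon and on the order in which the losses arrive. Under independent sampling, FastAdaBelief needs no modification.

**Proposition 2.** *Under the assumptions of Theorem 2 with $\beta>0$, suppose that the losses are independent and identically distributed. Then FastAdaBelief satisfies $\mathbb E R(T)\le C\,(n+\mathbb E\mathcal L_T)$.*

The proof, in Appendix B, is in the spirit of the fixed-objective analyses in [12], [13]. Our lower bounds are therefore compatible with the good performance on training tasks reported in [10].

## V. Conclusion and Future Work

The best worst-case regret of FastAdaBelief on strongly convex losses has order $\sqrt T$. Logarithmic regret returns when the prediction window grows as $\sqrt t$. For the unprojected method it also returns when the direction leads the gradient by half a round. The exponent in the first condition and the constant in the second are sharp.

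Two questions remain. The upper bounds in Theorem 3 are proved only without projection, and an active constraint may change the exponent for some filters. Theorem 1 does not cover momentum parameters that tend to one.

## Appendix A. Lower Bounds for Arbitrary Hyperparameters

On a box the coordinates evolve independently. We may thus take $n=1$ and repeat the construction in every coordinate. We choose $g_t$ after seeing $x_t$ and set $a_t=g_t-x_t$. The algorithm is deterministic, so the resulting losses can be fixed in advance. We will always have $|g_t|\le8$, which gives $|f_t'|\le10$ on $[-1,1]$.

Put $\nu=1-\bar\beta$ and
$$r_t=f_t(x_t)-f_t(0)=g_tx_t-x_t^2/2,$$
so that $R(T)\ge\sum_tr_t$. To *stop* means to use $a_t=0$ in all remaining rounds, where then $r_t\ge0$.

**Lemma 1.** *Suppose that $m_N=0$, and that $g_t=\operatorname{sgn}x_t$ and $\eta_t\ge\eta$ for $N<t\le N'$, where $\eta\le1$. Then $\sum_{N<t\le N'}r_t\ge\nu\eta(N'-N)/8-1/4$.*

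*Proof.* The momentum recursion gives $|m_t|\le1$ and $|m_t|+|m_{t-1}|\ge\nu$. Also $|x_t|+|x_{t+1}|\ge\eta|m_t|$, since either the projection is inactive or $|x_{t+1}|=1$. Summing gives $2\sum|x_t|+1\ge\nu\eta(N'-N)/2$. Finally, $r_t\ge|x_t|/2$. ∎

### Proof of Theorem 1

Let
$$\Lambda=\sqrt T/w,\qquad \omega=\sqrt{\Lambda/T},\qquad N=\lfloor T/4\rfloor.$$
Then $w^2\omega^2=1/\Lambda$ and $\Lambda\le\omega^{-2}$. By enlarging $C$, we may assume that $\Lambda$ exceeds any required constant depending on $\nu$. In particular, $\omega$ is small and $N\ge T/5$.

Write $e_t=g_t-\bar g_{t-1}$, so that
$$b_t=(1-1/w_t)e_t,\qquad e_{t+1}=g_{t+1}-g_t+(1-1/w_t)e_t.\tag{4}$$
Define $v_N=0$ and $v_t=\beta_{2t}v_{t-1}+(1-\beta_{2t})(1-1/w_t)^2$, and let $V=\max_{N<t\le3N}v_t$. These numbers depend only on the hyperparameters.

**Case 1: $\delta/\alpha\ge\Lambda$.** Take $a_t=-1$ throughout. Then $|m_t|\le2$ and $\eta_t\le1/\Lambda$, so $x_t\le1/2$ for at least $\Lambda/4$ rounds. Hence $R(T)=\frac12\sum_t(1-x_t)^2\ge\Lambda/32$.

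In the other two cases we set $g_t=0$ for $t\le N$, which keeps the whole state at zero.

**Case 2: $V\ge20\alpha$.** For $N<t\le3N$ choose $g_t\in\{\operatorname{sgn}x_t,\,3\operatorname{sgn}x_t\}$ with $|e_t|\ge1$. Then $r_t\ge0$ and $\hat s_{3N}\ge V$, so $\eta_t\le1/(60N)$ for $t>3N$.

For $3N<t\le4N$ use a fixed $a_t=a\in\{-1,1\}$, and then stop. Since $|m_t|\le3$, these $N$ iterates lie within $1/20$ of $x_{3N+1}$. Comparison with $u=-aN/T$ gives
$$R(T)\ge a\Big(Nx_{3N+1}+\frac NT\sum_{t\le3N}a_t\Big)+\frac{N^2}{2T}-\frac N{20}.$$
The bracket does not depend on $a$. One choice of sign therefore gives $R(T)\ge N/20\ge\Lambda/100$.

**Case 3: $\delta/\alpha<\Lambda$ and $V<20\alpha$.** Set
$$M=320/\nu^2,\qquad s^*=M\alpha/\Lambda,\qquad\bar\eta=4\omega^2/M.$$
For $N<t\le T$, formula (1) gives
$$\hat s_t\ge s^*\ \Rightarrow\ \eta_t\le\bar\eta,\qquad\qquad \hat s_t\le2s^*\ \Rightarrow\ \eta_t\ge\bar\eta/12.\tag{5}$$
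Since $\bar\eta N\ge4\Lambda/(5M)$, it suffices to prove $\sum_tr_t\ge c\bar\eta N-C$. The construction has three stages and stops after round $3N$ at the latest.

*Stage 1: setting the step size.* Starting in round $N+1$, play $g_t=\operatorname{sgn}x_t$ as long as this keeps $s_t<s^*$. These rounds have $r_t\ge0$. If this continues through round $2N$, stop there. Lemma 1 and (5) then finish the proof.

Otherwise let $t_1\le2N$ be the first round in which this choice would give $s_t\ge s^*$. The choice $g_{t_1}=\bar g_{t_1-1}$ would give $s_{t_1}<s^*$. By continuity some $g_{t_1}\in[-1,1]$ gives $s_{t_1}=s^*$, and we play it. Then $r_{t_1}\ge-3/2$, and $\eta_t\le\bar\eta$ from now on. By symmetry, assume $y:=x_{t_1+1}\ge0$.

*Stage 2: returning to the origin.* Play $g_t=\min\{1,\ \bar g_{t_1}+(t-t_1)\omega\}$. Let
$$L=\lceil2/\omega\rceil+\lceil\nu^{-1}\log(2/\omega)\rceil\le6/(\nu\omega).$$
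Within this stage, $g_t=1$ and $m_t\in[1-\omega,1]$ for $t\ge t_1+L$. The stage ends at the first $t_2\ge t_1+L$ with $x_{t_2+1}\le0$.

Since $\bar\eta L^2\le1$, the first $L$ steps move the iterate by at most $\bar\eta L\le\sqrt{\bar\eta}\le\omega$ in total. Each later step decreases it by at most $\bar\eta$. Consequently
$$-\sqrt{\bar\eta}\le x_{t_2+1}\le0.$$

Put $y'=(y-\omega)_+/\omega$. The first $L$ rounds contribute at least $-\frac32L(y+\omega)\ge-9(y'+2)/\nu$ to $\sum r_t$. In each later round of the stage, $x_t>0$ and
$$r_t\ge\frac{x_t}2\ge\frac{x_t^2-(x_{t+1})_+^2}{4\bar\eta}.$$
These rounds contribute at least $(y-\omega)_+^2/(4\bar\eta)\ge y'^2$. The completed stage thus contributes at least $y'^2-9(y'+2)/\nu\ge-40/\nu^2$.

*Stage 3: oscillating.* For $t_2<t\le3N$ play
$$g_t=m_{t-1}+\frac{2x_t}{1-\beta_{1t}},\qquad\text{so that}\qquad m_t=m_{t-1}+2x_t.$$
Let $\tilde m_t=m_{t-1}+x_t=m_t-x_t$ and $h_t=\eta_t/(2-\eta_t)\in[\eta_t/2,\eta_t]$. For an unprojected step,
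$$\tilde m_{t+1}^2-\tilde m_t^2=(2-\eta_t)m_t(x_t+x_{t+1}),\qquad x_{t+1}^2-x_t^2=-\eta_tm_t(x_t+x_{t+1}).$$
Therefore
$$J_t:=h_t\tilde m_t^2+x_t^2=h_t\tilde m_{t+1}^2+x_{t+1}^2.$$
For constant step sizes this is the conservation law of [17]. Here $h_t$ is nonincreasing, so $J_t$ is nonincreasing and $J_t/h_t$ is nondecreasing.

Initially $\tilde m_{t_2+1}\in[1/2,1]$ and $x_{t_2+1}^2\le\bar\eta$. By induction the projection is never active, and
$$h_t/4\le J_t\le2\bar\eta,\qquad |x_t|,\,|x_{t+1}|\le\sqrt{2\bar\eta}\le\omega.\tag{6}$$

*The step size stays large.* Since round $t_1$ we have used only $\eta_t\le\bar\eta$. In Stages 2 and 3, including the transition between them, consecutive gradients differ by at most $4\omega/\nu$. Also $|e_{t_1+1}|\le\omega$. By (4), $|e_t|\le4w\omega/\nu$. Hence, for $t_1<t\le3N$,
$$s_t\le s^*+\frac{16}{\nu^2\Lambda}\,v_t\le2s^*.$$
By (5), $\eta_t\ge\bar\eta/12$ up to round $3N$.

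It follows that Stage 2 is completed within $L+24/\bar\eta+1\le CT/\Lambda\le N/2$ rounds. Stage 3 therefore has at least $N/2$ rounds. In Stage 3, (6) now gives $J_t\ge\bar\eta/96$ and $\tilde m_t^2\le48$. In particular $|g_t|\le\sqrt{48}+2\omega/\nu\le8$.

*The regret of Stage 3.* All sums below run over this stage. Summation by parts gives
$$\sum\eta_tm_t^2=\sum m_t(x_t-x_{t+1})\le2\sum x_t^2+C.$$
Since $J_t\le2\eta_tm_t^2+3x_t^2$, we obtain
$$7\sum x_t^2\ge\sum J_t-C\ge\bar\eta N/192-C.$$
Finally, $g_tx_t\ge m_tx_t=(m_t^2-m_{t-1}^2)/4+x_t^2$. Hence
$$\sum r_t\ge\tfrac12\sum x_t^2-\tfrac14\ge c\bar\eta N-C.$$
Adding the three stages proves the theorem. ∎

### Proof of Proposition 1

Let $N=\lfloor T/4\rfloor$. Play $g_t=0$ for $t\le N$ and $g_t=\operatorname{sgn}x_t$ afterwards. Then $|b_t|=\beta_{1t}|g_t-m_{t-1}|\le2\lambda^N$ in every round, so $\hat s_T\le4\lambda^{2N}$. For large $T$ we have $\eta_t\ge\alpha/(2\delta)$ throughout, and Lemma 1 gives $R(T)\ge cT$.

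Because $t\beta_{2t}\ge t-1$ and $t(1-\beta_{2t})=\gamma$, induction gives the first condition in (3) with $\zeta=1/\gamma$. The same facts give $ts_t\ge(t-1)s_{t-1}$, which implies the left inequality of the second condition. Its right inequality holds for large $T$ because $t\sqrt{s_t}\le2T\lambda^N$. ∎

## Appendix B. Upper Bounds with Projection

**Lemma 2.** *Let $\beta_{2t}=1-\gamma/t$ with $\gamma\in(0,1]$, and suppose $|b_t|\le H$ in a given coordinate. Then, in that coordinate,*
$$0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{H^2}\alpha,\qquad \eta_t\le\frac\alpha{\gamma B_t+\delta},\qquad\sum_{t\le T}\eta_tb_t^2\le\frac\alpha\gamma\log\Big(1+\frac{\gamma B_T}\delta\Big).$$

*Proof.* We have $\hat s_t\le H^2$ and $t(\hat s_t-\hat s_{t-1})\le\gamma(H^2-\hat s_{t-1})$. Thus $t\hat s_t-(t-1)\hat s_{t-1}\le H^2$, which proves the first claim. The second follows from $ts_t\ge(t-1)s_{t-1}+\gamma b_t^2$. The third follows from the second and the inequality $(p-q)/p\le\log(p/q)$ for $p\ge q>0$. ∎

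### Proof of Theorem 2

Let $\mathbf u$ be the best point in hindsight. Put
$$\boldsymbol\Delta_t=\mathbf x_t-\mathbf x_{t+1},\qquad X=\sum_{t\le T}\|\mathbf x_t-\mathbf u\|^2,\qquad Z=\sum_{t\le T}\langle\mathbf m_t,\boldsymbol\Delta_t\rangle.$$
For any sequence with $\mathbf y_0=\mathbf 0$, summation by parts gives
$$\sum_{t\le T}\langle\mathbf y_t-\mathbf y_{t-1},\mathbf x_t-\mathbf u\rangle=\sum_{t\le T}\langle\mathbf y_t,\boldsymbol\Delta_t\rangle+\langle\mathbf y_T,\mathbf x_{T+1}-\mathbf u\rangle.\tag{7}$$

The projection satisfies $\langle\mathbf m_t-A_t\boldsymbol\Delta_t,\mathbf x_{t+1}-\mathbf v\rangle\le0$ for all $\mathbf v\in\mathcal F$. Taking $\mathbf v=\mathbf x_t$ gives
$$\sum_t\|\boldsymbol\Delta_t\|_{A_t}^2\le Z.\tag{8}$$
Lemma 2 with $H=2G_\infty$ gives $A_t-A_{t-1}\preceq\frac\sigma2I$. Taking $\mathbf v=\mathbf u$ therefore gives
$$\sum_t\langle\mathbf m_t,\mathbf x_{t+1}-\mathbf u\rangle\le\frac12\sum_t\big(\|\mathbf x_t-\mathbf u\|_{A_t}^2-\|\mathbf x_{t+1}-\mathbf u\|_{A_t}^2\big)\le Cn+\frac\sigma4X.$$
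As in [8], write $\mathbf g_t=\mathbf m_t+\frac\beta{1-\beta}(\mathbf m_t-\mathbf m_{t-1})$. Strong convexity and (7) with $\mathbf y_t=\mathbf m_t$ now yield
$$R(T)\le Cn+\frac Z{1-\beta}-\frac\sigma4X.\tag{9}$$

We use the remaining negative term to absorb the slowly varying part of $\mathbf m_t$. Let $\mathbf y_t$ be any sequence with $\mathbf y_0=\mathbf 0$ and $\|\mathbf y_t\|_\infty\le G_\infty$. Young's inequality and (8) give
$$Z\le\sum_t\langle\mathbf y_t,\boldsymbol\Delta_t\rangle+\frac12\sum_t\|\mathbf m_t-\mathbf y_t\|^2_{A_t^{-1}}+\frac Z2.$$
By (7), the first sum is at most $Cn+\sqrt X\,(\sum_t\|\mathbf y_t-\mathbf y_{t-1}\|^2)^{1/2}$. Substituting in (9) and maximizing over $X$, we obtain
$$R(T)\le C\Big(n+\sum_t\|\mathbf y_t-\mathbf y_{t-1}\|^2+\sum_t\|\mathbf m_t-\mathbf y_t\|_{A_t^{-1}}^2\Big).\tag{10}$$

The right side separates over coordinates, so fix one. The recursions give
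$$\bar g_t-\bar g_{t-1}=\frac{b_t}{w_t-1},\qquad m_t-\bar g_t=\beta(m_{t-1}-\bar g_{t-1})+\Big(1-\beta-\frac\beta{w_t-1}\Big)b_t.$$
By Cauchy–Schwarz, $(m_t-\bar g_t)^2\le C\sum_{j\le t}\beta^{t-j}b_j^2$. Since $\eta_t$ is nonincreasing, Lemma 2 gives
$$\sum_t\eta_t(m_t-\bar g_t)^2\le C\sum_t\eta_tb_t^2\le C\log(1+B_T).\tag{11}$$

(a) Let $t'$ be the last $t\in\{0,\dots,T\}$ with $B_t\le w\sqrt T$, and take $y_t=\bar g_{\min\{t,t'\}}$. Then
$$\sum_t(y_t-y_{t-1})^2\le\frac{w\sqrt T}{(w-1)^2}\le\frac{C\sqrt T}w.$$
In the last sum of (10), the rounds $t\le t'$ are covered by (11). The other rounds have $\eta_t\le\alpha/(\gamma w\sqrt T)$ and contribute at most $C\sqrt T/w$.

(b) Take $y_t=\bar g_t$. Since $4G_\infty^2+B_t\le8G_\infty^2t$,
$$\sum_t(y_t-y_{t-1})^2\le\sum_t\frac{b_t^2}t\le\sum_t\frac{8G_\infty^2b_t^2}{4G_\infty^2+B_t}\le C\log(1+B_T).$$
With (10) and (11), this proves the regret bound. For the last claim, sum the identity
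$$w_t\bar g_t^2+(1-1/w_t)(g_t-\bar g_{t-1})^2=(w_t-1)\bar g_{t-1}^2+g_t^2.$$
Its second term is at least $b_t^2$, and $w_t-1\le w_{t-1}$ when $w_t=1+\sqrt t$. ∎

### Proof of Proposition 2

For FastAdaBelief, $\mathbf g_{t+1}-\mathbf m_t=\mathbf b_{t+1}/\beta$. Bound the last term of $Z$ by $nG_\infty D_\infty$, and apply Young's inequality and (8) to the others. This gives
$$Z\le Cn+2\sum_{t<T}\langle\mathbf g_{t+1},\boldsymbol\Delta_t\rangle+\beta^{-2}\sum_{t<T}\|\mathbf b_{t+1}\|^2_{A_t^{-1}}.$$
In each coordinate, $\eta_tb_{t+1}^2\le\eta_{t+1}b_{t+1}^2+4G_\infty^2(\eta_t-\eta_{t+1})$. By Lemma 2, the last sum is at most $C(n+\mathcal L_T)$.

By convexity, $\langle\mathbf g_{t+1},\boldsymbol\Delta_t\rangle\le f_{t+1}(\mathbf x_t)-f_{t+1}(\mathbf x_{t+1})$. Both points are independent of $f_{t+1}$, so the expectations of these differences telescope to at most $nG_\infty D_\infty$. Taking expectations in (9) finishes the proof. ∎

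## Appendix C. Proof of Theorem 3

Without projection, the updates separate over coordinates. So does the bound
$$R(T)\le\sum_t\Big(\langle\mathbf g_t,\mathbf x_t-\mathbf u\rangle-\frac\sigma2\|\mathbf x_t-\mathbf u\|^2\Big),$$
where $\mathbf u$ is the best point in hindsight. We therefore work in one coordinate. Constants may depend on $K,E,\alpha,\gamma,\delta,\sigma$ and $G$. Every filter output is bounded by such a constant.

### Two tools

For $u\in[-1,1]$ put $\xi_t=x_t-u$, $q_t=(Qg)_t$ and $p_t=m_t(m_t/2+q_t)$. We have
$$g_t=m_t+q_t-q_{t-1},\qquad m_t\xi_t=\frac{\xi_t^2-\xi_{t+1}^2}{2\eta_t}+\frac{\eta_tm_t^2}2.$$
With (7), these give the identity
$$\sum_{t\le T}g_t\xi_t=\sum_{t\le T}\eta_tp_t+\frac{\xi_1^2}{2\eta_0}+\sum_{t\le T}\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\frac{\xi_t^2}2-\frac{\xi_{T+1}^2}{2\eta_T}+q_T\xi_{T+1}.\tag{12}$$
On $z=e^{\mathrm i\theta}$, substituting $K=1-(1-z)Q$ and $|1-z|^2=2\operatorname{Re}(1-z)$ shows that
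$$\operatorname{Re}\big(\overline K\,(K/2+Q)\big)=P(\theta).\tag{13}$$

**Lemma 3.** *Let $I$ be an interval of rounds. Define a measure on $[-\pi,\pi]$ by*
$$d\mu=\frac1{2\pi}\Big|\sum_{t\in I}\sqrt{\eta_t}\,g_te^{\mathrm it\theta}\Big|^2d\theta.$$
*For any filters $U,V$ there is a constant $C$, independent of $I$ and of the gradients, such that*
$$\Big|\sum_{t\in I}\eta_t(Ug)_t(Vg)_t-\int\operatorname{Re}(U\overline V)(e^{\mathrm i\theta})\,d\mu\Big|\le C.$$

*Proof.* Let $a_t=\sqrt{\eta_t}$ on $I$ and $a_t=0$ elsewhere, and set $g_t=0$ for $t>T$. By monotonicity, $a$ has total variation at most $2\sqrt{\alpha/\delta}$. The sequence
$$a_t(Ug)_t-(U(ag))_t=\sum_jU_j(a_t-a_{t-j})g_{t-j}$$
therefore has $\ell_1$-norm at most $2G\sqrt{\alpha/\delta}\sum_jj|U_j|$, and likewise for $V$. All these sequences are bounded. The first sum in the lemma thus differs by at most $C$ from $\sum_{t\in\mathbb Z}(U(ag))_t(V(ag))_t$. By Parseval's identity, the latter equals the integral. ∎

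### Upper bounds

Lemma 2 with $H=G\sum_j|E_j|$ gives $1/\eta_t-1/\eta_{t-1}\le\sigma/2$. The last two terms of (12) sum to at most $\eta_Tq_T^2/2\le C$. Also $\xi_{T+1}^2\le2\xi_T^2+C$. Hence
$$\sum_{t\le T}\Big(g_t\xi_t-\frac\sigma2\xi_t^2\Big)\le C+\sum_{t\le T}\Big(\eta_tp_t-\frac\sigma{16}(\xi_t^2+\xi_{t+1}^2)\Big).\tag{14}$$

If there is no blind frequency, then $P\le C|E|^2$. By (13) and Lemma 3 with $I=\{1,\dots,T\}$, we get $\sum\eta_tp_t\le C+C\sum\eta_tb_t^2$. Lemma 2 then proves part (a).

For part (b), split the rounds into intervals $I$ on which $\eta_t\in(\eta/2,\eta]$, where $\eta=2^{-j}\alpha/\delta$ for an integer $j\ge0$. Since $\eta_T\ge c/T$, there are $O(\log T)$ nonempty intervals. Fix one, and put $Y=\sum_{t\in I}(\xi_t^2+\xi_{t+1}^2)$. Lemma 2 gives $\sum_{t\in I}\eta_tb_t^2\le2\alpha/\gamma$. The measure of Lemma 3 therefore satisfies
$$\int d\mu\le G^2\eta T,\qquad\int|E|^2d\mu\le C.\tag{15}$$

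For each blind frequency $\theta_0$, let $\varepsilon(\theta)=\big||\theta|-\theta_0\big|$ and $\Omega=\{\theta:\varepsilon(\theta)<\varepsilon_0\}$. Choose $\varepsilon_0$, depending only on the filters, so that these sets are disjoint and on each of them
$$P\le C\varepsilon^\ell,\qquad|E|^2\ge c\varepsilon^{2k},\qquad|K|^2\ge c.$$
Outside these sets, $P\le C|E|^2$. Put $S=1+\mu(\Omega)$. By (15) and Hölder's inequality,
$$S\le C\eta T,\qquad\int_\Omega\varepsilon^j\,d\mu\le CS^{1-j/(2k)}\quad(0\le j\le2k).\tag{16}$$

We claim that, whenever $S$ exceeds a suitable constant,
$$Y\ge c\,\eta\,S^{1+(d-\ell)/(2k)}.\tag{17}$$

Suppose first that $\theta_0\ne0$, so that $d=\ell$. Since $\xi_t-\xi_{t+1}=\eta_tm_t$, Lemma 3 gives
$$Y\ge\frac12\sum_{t\in I}\eta_t^2m_t^2\ge\frac\eta4\Big(\int|K|^2d\mu-C\Big)\ge\eta(cS-C),$$
which implies (17).

Now suppose that $\theta_0=0$. Write $E=(1-z)^k\tilde E$, and let $U=(\tilde E/\tilde E(1))^2$ and $\phi=UKg$. Decreasing $\varepsilon_0$ if necessary, we have $|K|^2\operatorname{Re}U\ge1/2$ on $\Omega$. Off $\Omega$ we have $|U|\le C|E|^2$. Lemma 3, (15) and (16) give
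$$\sum_{t\in I}\eta_tm_t\phi_t\ge\frac S2-C,\qquad\sum_{t\in I}(\phi_t-\phi_{t-1})^2\le\frac C\eta\Big(1+\int_\Omega\varepsilon^2d\mu\Big)\le\frac C\eta S^{1-1/k}.$$
The first of these sums equals $\sum_{t\in I}(\xi_t-\xi_{t+1})\phi_t$. Summation by parts, Cauchy–Schwarz and the boundedness of $\phi$ therefore give
$$\frac S2-C\le\sqrt Y\Big(C+\frac C\eta S^{1-1/k}\Big)^{1/2}.$$
Since $\eta\le\alpha/\delta$, this yields $Y\ge c\eta S^{1+1/k}$ for large $S$. That is (17), because $d-\ell=2$.

By (13), Lemma 3, (15) and (16), the interval $I$ contributes at most
$$C+\sum_{\theta_0\text{ blind}}\big(CS^{1-\ell/(2k)}-cY\big)$$
to (14), where $S,k,\ell$ depend on $\theta_0$. By (17), a summand is bounded above by a constant unless $\eta S^{d/(2k)}\le C$. Using also $S\le C\eta T$, each summand is at most
$$C+C\min\big\{(\eta T)^{(2k-\ell)/(2k)},\ \eta^{-(2k-\ell)/d}\big\},$$
where the second entry is omitted if $d=0$.

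For $d>0$ the two entries agree at $\eta=T^{-d/(2k+d)}$, where both equal $T^{\rho(\theta_0)}$. Their minimum decays geometrically along dyadic values of $\eta$ on either side. For $d=0$ we have $\ell=0$ and $\rho(\theta_0)=1$, and the first entries sum to $O(T)$. Summing over all intervals bounds (14) by $C\log T+CT^\rho$, as required.

### Lower bound

Fix a blind frequency $\theta_0$ and a small constant $\kappa>0$. Below, $c$ and $C$ do not depend on $\kappa$, and $o(\cdot)$ refers to $T\to\infty$ with $\kappa$ fixed. Put
$$\varepsilon=T^{-1/(2k+d)},\qquad\eta=\kappa\varepsilon^d,\qquad s^*=\frac\alpha{\eta T}=\frac{\alpha\varepsilon^{2k}}\kappa,\qquad T_0=\lfloor T/2\rfloor.$$
Choose $\theta=\theta_0\pm\varepsilon$ so that $P(\theta)\ge c\varepsilon^\ell$. We also have $|E(e^{\mathrm i\theta})|\le C\varepsilon^k$. Prescribe the gradients
$$g_1=a,\qquad g_t=0\quad(1<t\le T_0),\qquad g_t=G\cos\theta t\quad(T_0<t\le T),$$
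with $a$ chosen below. They are realized by the losses $f_t(x)=g_t(x-x_t)+\frac\sigma2(x-x_t)^2$. For these losses, $R(T)\ge\sum_t(g_t\xi_t-\frac\sigma2\xi_t^2)$ for every $u\in[-1,1]$.

*The first half fixes the step size.* For a unit impulse followed by zeros, the sequence $s_t$ is not identically zero, because $E\not\equiv0$. It tends to zero, because $E_j\to0$ and $\sum_t\gamma/t=\infty$. Let $s^\circ>0$ be its maximum, and take $a=\sqrt{s^*/s^\circ}=o(1)$. For large $T$ we then have $\hat s_{T_0}=s^*$ and $s_{T_0}=o(s^*)$.

Take $u=x_{T_0+1}$. In the first half, $m_t$ and $q_t$ are $a$ times fixed geometrically decaying sequences, and $\eta_t\le\alpha/\delta$. Thus $u$ and all earlier iterates are $o(1)$, and
$$\sum_{t\le T_0}\big(\xi_t^2+\eta_t|p_t|\big)=o(1).$$

*The second half does not raise $\hat s_t$.* For $U\in\{K,E,Q\}$ and $t>T_0$,
$$(Ug)_t=G\operatorname{Re}\big(U(e^{-\mathrm i\theta})e^{\mathrm i\theta t}\big)+O(r^{t-T_0})\tag{18}$$
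with a fixed $r<1$. Since $T\varepsilon^{2k}\ge1$, this gives $\sum_{t>T_0}b_t^2\le CT\varepsilon^{2k}$. Hence, for small $\kappa$ and large $T$,
$$s_t\le s_{T_0}+\frac2T\sum_{j>T_0}b_j^2\le(o(1)+C\kappa)s^*\le s^*.$$
If also $\kappa\le\alpha/\delta$, then $\eta_t=\alpha/(ts^*+\delta)\in[\eta/2,2\eta]$ throughout the second half.

*The iterates stay close to $u$.* By (18), the partial sums of $m_t$ over the second half are bounded by $C/|1-e^{\mathrm i\theta}|\le C\varepsilon^{(\ell-d)/2}$. Abel summation with the monotone weights $\eta_t$ gives
$$\xi_t^2\le C\eta^2\varepsilon^{\ell-d}=C\kappa\,\eta\,\varepsilon^\ell\qquad(T_0<t\le T+1).\tag{19}$$
For small $\kappa$, all iterates therefore lie in $[-1,1]$, and $|f_t'|\le G+2\sigma$ there.

*The regret accumulates.* By (13) and (18), for $t>T_0$ the term $p_t$ is the sum of $G^2P(\theta)/2$, a bounded sinusoid of frequency $2\theta$, and $O(r^{t-T_0})$. The last two parts have partial sums bounded by $C/|1-e^{2\mathrm i\theta}|\le C/\varepsilon$. Abel summation gives
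$$\sum_{t>T_0}\eta_tp_t\ge c\,\eta\,\varepsilon^\ell T-C\eta/\varepsilon.$$
Insert this in (12), drop the nonnegative terms, and use (19). We obtain
$$R(T)\ge(c-C\kappa)\,\eta\,\varepsilon^\ell T-C\eta/\varepsilon-C.$$
Here $\eta\varepsilon^\ell T=\kappa T^{\rho(\theta_0)}$. The term $\eta/\varepsilon$ has smaller order, because $\ell+1<2k+d$. Fixing $\kappa$ small enough gives $R(T)=\Omega(T^{\rho(\theta_0)})$. This argument used no lower bound on $\alpha$. Repeating it in every coordinate completes the proof. ∎
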